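\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\kw}[1]{\mathbf{#1}}
\newcommand{\vv}[1]{\mathtt{#1}}
\newcommand{\cf}[1]{\langle #1\rangle}
\newcommand{\inc}{{+}{+}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Sset}{\mathit{set}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{When does loop verification in many-sorted hybrid modal logic need the binder?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leu\c stean, Moang\u a and \c Serb\u anu\c t\u a axiomatize an SMC-like machine in many-sorted hybrid modal logic and use the existential binder to state loop invariants. We determine which input--output assertions are provable when induction formulas contain no binder, and more generally when their binders relate at most $k$ cells of the machine at a time. We use their axioms, instantiated by terms and supplemented with the tests of dynamic logic and all true first-order facts about the data. An assertion is then provable if and only if every alleged counterexample run can be refuted by a bounded number of queries, each of which reads one state or evaluates one $k$-ary predicate along the whole run. We deduce that: (a) multiplication by repeated addition cannot be verified without the binder; (b) in the supplemented system, their summation loop needs no binder in its induction formulas; (c) when the language has an input expression, the hierarchy in $k$ is strict. The unprovability results also hold without the supplements.
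\end{abstract}

\section{Introduction}

In \cite{lms}, Leu\c stean, Moang\u a and \c Serb\u anu\c t\u a write the transitions of Plotkin's SMC machine \cite{plotkin} as modal axioms, add the induction axiom of Propositional Dynamic Logic (PDL) \cite{hkt}, and derive Hoare-like rules. They include state variables and binders because, as they remark, loop invariants require the existential binder. Their example is a loop that sums the numbers from $1$ to $n$. A binder-free fragment is used to reason about executions in \cite{lms2}, and the full system has been formalized in Lean \cite{lean}.

We ask \emph{which programs really need the binder}. To our knowledge, it has not been shown that any program does. It is not enough to observe that a given invariant cannot be written without it. A binder-free induction formula may contain nested program modalities, and it may range over sets of programs, since programs are themselves formulas. A proof may also name an intermediate configuration by a nominal and use its contents as parameters in a further induction.

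We measure an induction formula by its \emph{width}, the number of memory or stack cells that its binders relate at a time. Width $1$ amounts to having no binder. Our main result, Theorem~\ref{th:main}, characterizes provability at each width by a game with no logic in it. Refuter claims to have a run that violates the specification, and Prover must catch her in an error with a number of queries that does not depend on the run.

We apply the game three times. Binder-free proofs about counted loops obey a pumping theorem, so they cannot verify addition by counting or multiplication by repeated addition. The summation loop of \cite{lms}, in contrast, is provable at width $1$, because a power of two is not a sum of two or more consecutive positive integers. Finally, for loops that add input values to accumulators, we find the exact width needed for each linear conservation law. This separates all widths.

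A comment on the setting is needed. Our notion of provability grants first-order reasoning, all true facts about the data, and the ordinary tests of PDL. This makes the negative results stronger, and they apply to the calculus of \cite{lms}, read as in Remark~\ref{rem:axioms}. The positive results are claimed for the supplemented system only. We also add an input expression to the language, which only the third application needs.

Section~\ref{sec:prel} recalls the logic and the machine. The characterization is proved in Section~\ref{sec:game} and applied in Section~\ref{sec:app}. Related work and open problems are discussed in Section~\ref{sec:final}.

\section{Preliminaries: a hybrid logic for the SMC machine}\label{sec:prel}

The formulas of $\mathcal H(@,\forall)$ are built from \emph{state symbols} (nominals, constant nominals and state variables) using Boolean connectives, the operators $\sigma$ of a many-sorted signature, $@_j$ and $\forall x$. The fragment without state variables and binders is $\mathcal H(@)$. A formula denotes a set of worlds of its sort. A state symbol denotes a singleton, and $\sigma(\phi_1,\ldots,\phi_n)$ holds at $w$ if $R_\sigma ww_1\ldots w_n$ for some $w_i$ satisfying $\phi_i$. The formula $@_j\phi$, available in every sort, holds everywhere if $\phi$ holds at the world named $j$, and nowhere otherwise. Axioms are schemes, so we omit propositional variables. Of the deductive system we use only its soundness for frame validity \cite[Theorem~1]{lean}.

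The programming language is that of \cite{lms}, together with $\kw{read}$:
\begin{align*}
a&::= n\mid x\mid \inc x\mid a+a\mid\kw{read}, \qquad\qquad b::=a\le a,\\
S&::= x:=a\mid\kw{skip}\mid S;S\mid \kw{if}\ b\ \kw{then}\ S\ \kw{else}\ S\mid\kw{while}\ b\ \kw{do}\ S .
\end{align*}
A \emph{state} consists of a stack of values (natural numbers and Booleans) and a memory (a finite partial map from variables to numbers). The \emph{instructions} have the following \emph{steps} between states:
\begin{itemize}
\item $c(n)$ pushes $n$, $c(x)$ pushes the value of $x$, and $c(\kw{read})$ pushes any number;
\item $c(\inc x)$ increments $x$ and pushes the result, and $\kw{asgn}(x)$ pops a number into $x$;
\item $\kw{plus}$ and $\kw{leq}$ pop a number $n_1$, then a number $n_2$, and push $n_1+n_2$ and the truth value of $n_1\le n_2$, respectively;
\item $v?$ pops the top value if it is $v$, and has no step otherwise.
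\end{itemize}
The operator $c$ compiles programs into regular expressions over the instructions and $c(\kw{skip})$:
\begin{gather*}
c(a_1+a_2)=c(a_1);c(a_2);\kw{plus},\qquad c(a_1\le a_2)=c(a_2);c(a_1);\kw{leq},\\
c(x:=a)=c(a);\kw{asgn}(x),\qquad c(S_1;S_2)=c(S_1);c(S_2),\\
c(\kw{if}\ b\ \kw{then}\ S_1\ \kw{else}\ S_2)=c(b);((\kw{true}?;c(S_1))\cup(\kw{false}?;c(S_2))),\\
c(\kw{while}\ b\ \kw{do}\ S)=c(b);(\kw{true}?;c(S);c(b))^*;\kw{false}? .
\end{gather*}

Each kind of object above forms a sort. Stacks are built by the operators $\mathit{nil}$ and $\cdot$, and memories by $\mathit{empty}$ and $\Sset$. The worlds of the sort of regular expressions are the \emph{program worlds}. There is one further sort, of \emph{configurations}, with two operators: $\cf{vs,mem}$, which describes the state, and $\mathit{exec}(\pi,\gamma)$. We read $[\pi]\gamma$ as $\neg\mathit{exec}(\pi,\neg\gamma)$. Thus each program world $\pi$ determines a binary relation $R_\pi$ on configurations.

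The \emph{instruction axioms} say that, if the operands of an instruction $\alpha$ are present in the state of a configuration, then the state of each $R_\alpha$-successor results from a step of $\alpha$. For example,
\begin{gather*}
\cf{n\cdot vs,mem}\to[\kw{asgn}(x)]\cf{vs,\Sset(mem,x,n)},\\
\cf{vs,mem}\to[c(\kw{read})]\cf{\top_{\mathit{Nat}}\cdot vs,mem}.
\end{gather*}
They also include $\gamma\to[c(\kw{skip})]\gamma$. The \emph{PDL axioms} are
\[
\begin{array}{llll}
(A\cup)&[\pi\cup\pi']\gamma\leftrightarrow[\pi]\gamma\wedge[\pi']\gamma, &(A;)&[\pi;\pi']\gamma\leftrightarrow[\pi][\pi']\gamma,\\[2pt]
(A^*)&[\pi^*]\gamma\leftrightarrow\gamma\wedge[\pi][\pi^*]\gamma, &(A\mathit{Ind})&\gamma\wedge[\pi^*](\gamma\to[\pi]\gamma)\to[\pi^*]\gamma .
\end{array}
\]

\begin{remark}[Reading the axioms]\label{rem:axioms}
\mbox{}
\begin{itemize}
\item[(i1)] The schemes cannot be instantiated by arbitrary formulas. Indeed $\bot^*$ denotes the empty set, so $(A^*)$ with $\pi=\bot$ proves every $\gamma$. We let all metavariables other than $\gamma$ range over \emph{terms}, that is, formulas built from state symbols by the operators that stand for functions on data, stacks, memories and programs.
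\item[(i2)] The axioms of \cite{lms} do not assert that a successor exists, or that each state belongs to exactly one configuration. We add neither assertion.
\end{itemize}
\end{remark}

Let $\mathbb S$ be the intended frame for all sorts other than configurations. The remaining axioms of \cite{lms}, on data, memories and $c$, are valid in $\mathbb S$. We enrich $\mathbb S$ in two ways. First, every arithmetical relation on numbers, Booleans and values is the accessibility relation of an operator. We suppress the conversions between these three sorts. For an arithmetical relation $P$ with characteristic function $\chi_P$, we write $P(\bar u)$ for $@_{\kw{true}}\chi_P(\bar u)$. Second, the regular expressions may contain countably infinitely many \emph{spare letters}, which have no names and no axioms. They will serve as tests.

\section{Induction of bounded width and its game}\label{sec:game}

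A \emph{cell} $\ell$ is a program variable or a depth in the stack. The formula $\ell\mapsto\phi$ says that the cell exists and its content satisfies $\phi$. For a variable it is $\cf{\top,\Sset(\top,\ell,\phi)}$, and for a depth it is $\cf{\top\cdot\ldots\cdot\top\cdot\phi\cdot\top,\top}$. Throughout, $k\ge1$.

\begin{definition}[Width]
A \emph{$k$-atom} is a formula
\[
\exists u_1\ldots\exists u_j\,\bigl(\ell_1\mapsto u_1\wedge\cdots\wedge\ell_j\mapsto u_j\wedge P(u_1,\ldots,u_j,\bar p)\bigr),
\]
where $j\le k$, $P$ is arithmetical and $\bar p$ are further state symbols. A formula has \emph{width $k$} if each of its binders belongs to the prefix of a $k$-atom.
\end{definition}

Binder-free formulas have width $1$. Conversely, a $1$-atom is equivalent to $\ell_1\mapsto\sigma_P(\bar p)$, where $\sigma_P$ is the operator whose accessibility relation is $P$. So every formula of width $1$ has a binder-free equivalent.

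\begin{definition}[Provability at width $k$]
A \emph{$k$-frame} is a frame that satisfies the following, for all values of the nominals and state variables:
\begin{itemize}
\item[(F1)] without its configurations it is elementarily equivalent to $\mathbb S$, and each configuration has exactly one state;
\item[(F2)] the instruction axioms hold;
\item[(F3)] $(A\cup)$, $(A;)$ and $(A^*)$ hold, and $(A\mathit{Ind})$ holds for all $\gamma$ of width $k$;
\item[(F4)] for each set $Y$ of configurations defined by a formula of width $k$, there is a program world $\pi$ such that $R_\pi$ is the identity on $Y$.
\end{itemize}
We write $\vdash_k\phi$ if $\phi$ is valid in all $k$-frames.
\end{definition}

These conditions form a first-order theory, so $\vdash_k$ is provability in that theory. By soundness, $\vdash_k\phi$ holds whenever $\phi$ is derived in $\mathcal H(@,\forall)$ from the axioms of Section~\ref{sec:prel} and formulas valid in $\mathbb S$, using $(A\mathit{Ind})$ only at width $k$. In particular, everything so derived in $\mathcal H(@)$ satisfies $\vdash_1$.

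\begin{lemma}[PDL Lemma]\label{lem:pdl}
In a $k$-frame, interpret the atomic programs of PDL by program worlds, the propositional letters by sets defined at width $k$, and each test by some program world as in {\rm(F4)}. If a PDL program $\pi$ is included in a PDL program $\pi'$ in all Kripke models, then $R_\pi\subseteq R_{\pi'}$.
\end{lemma}

\begin{proof}
Program worlds can be named by nominals. Hence, by simultaneous induction, each PDL program denotes a program world and each PDL formula denotes a set defined at width $k$. By (F3) and (F4), Segerberg's axioms hold. They are complete \cite[Chapter~7]{hkt}, so $[\pi']p\to[\pi]p$ holds. Take for $p$ a new letter, interpreted as the complement of an arbitrary singleton.
\end{proof}

Fix a statement $S$ with variables $\bar x=x_1,\ldots,x_m$ and an arithmetical relation $Q\subseteq\mathbb N^m\times\mathbb N^m$. Let $\cf{\ba}$ stand for the state with empty stack and memory $\bar x\mapsto\ba$, and for the formula that describes it. The correctness assertion $\{S\}Q$ is
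\[
\cf{\ba}\to[c(S)]\bigl(\cf{\bb}\to Q(\ba,\bb)\bigr),
\]
where $\ba,\bb$ are distinct nominals. A precondition can be made part of $Q$.

A \emph{trace} of $S$ is a word $\alpha_1\ldots\alpha_T$ in the language of $c(S)$, with $c(\kw{skip})$ read as the empty word. Its \emph{positions} are $0,\ldots,T$. The prefix $\alpha_1\ldots\alpha_t$ determines the height of the stack and which entries are Booleans. We call this information the \emph{shape} of $t$. By induction on $S$, only finitely many shapes occur, the stack is empty at $0$ and $T$, and each instruction finds its operands. A \emph{state for $t$} has a stack of that shape and a memory with domain $\bar x$.

\begin{definition}[The game $G_k(S,Q)$]
Refuter opens with a trace $\alpha_1\ldots\alpha_T$ and with states $\cf{\ba}$ for $0$ and $\cf{\bb}$ for $T$ such that $Q(\ba,\bb)$ fails. (If $T=0$, then $\ba=\bb$.) These positions count as read. In each round Prover makes one query:
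\begin{itemize}
\item he \emph{reads} a position $t$, and Refuter answers with a state for $t$, the same as before if $t$ has been read; or
\item he \emph{scans} a list of at most $k$ cells with an arbitrary relation $P$ on values, and Refuter answers with a set $X$ of positions.
\end{itemize}
There is a \emph{conflict} if
\begin{itemize}
\item[(C1)] $t-1$ and $t$ have been read and their states do not form a step of $\alpha_t$; or
\item[(C2)] for some read position $t$ and some scan, the truth value of $t\in X$ differs from that of ``the cells exist in the state of $t$ and satisfy $P$''.
\end{itemize}
Prover \emph{wins in $r$ rounds} if, against every opening, he can force a conflict within $r$ rounds.
\end{definition}

If $\{S\}Q$ is false, Refuter avoids conflicts by describing an actual run. If it is true, Prover can read all positions. The issue is whether he can do with a bounded number of queries.

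\begin{proposition}[From strategies to frames]\label{prop:frame}
If there is no $r$ such that Prover wins $G_k(S,Q)$ in $r$ rounds, then $\nvdash_k\{S\}Q$.
\end{proposition}

\begin{proof}
Games of finite length are determined, so for each $r$ Refuter has an opening and a strategy that avoid conflicts for $r$ rounds. Let $\mathfrak U$ be a countable structure that is elementarily equivalent to $(V_{\omega+\omega},\in)$ and has nonstandard natural numbers. Its objects are called \emph{internal}. Since $S$ and $Q$ are definable, $\mathfrak U$ contains such an opening and strategy for a nonstandard $r$. Let $\alpha_1\ldots\alpha_T$ be the internal trace.

There are countably many internal queries. List them in order type $\omega$ and ask them in turn. Each finite part of this play is internal and shorter than $r$, so no conflict occurs. We obtain a state $s_t$ for every $t\le T$ such that:
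\begin{itemize}
\item[(1)] each pair $(s_{t-1},s_t)$ is a step of $\alpha_t$;
\item[(2)] for any list of at most $k$ cells and any internal relation $P$, the set of all $t$ such that these cells satisfy $P$ in $s_t$ is internal.
\end{itemize}
The sequence $(s_t)$ itself need not be internal.

Take the copy of $\mathbb S$ in $\mathfrak U$, and add the positions $t\le T$ as configurations, giving $t$ the state $s_t$. For an instruction $\alpha$ put $R_\alpha=\{(t-1,t)\mid\alpha_t=\alpha\}$. Interpret $c(\kw{skip})$ as the identity. Inside $\mathfrak U$, let the spare letters enumerate the identity relations on the subsets of $[0,T]$, and extend $R$ to all regular expressions by union, composition and reflexive transitive closure. The relation of $\mathit{exec}$ is then internal. Condition (F1) and the axioms $(A\cup)$, $(A;)$, $(A^*)$ hold, and (F2) follows from (1). Since $0\,R_{c(S)}\,T$, the assertion $\{S\}Q$ fails at $0$.

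Induction and tests are available for internal sets. So it remains to show that every formula of width $k$ denotes an internal set. We use induction on formulas. The claim is clear for state symbols, Boolean connectives, $@$, and operators with internal relations. For $k$-atoms it is (2). This leaves $\cf{\phi,\psi}$.

Call a set of tuples of a fixed standard length \emph{rectangular} if it is a (standard) finite union of products of internal sets. Rectangular sets include singletons, and they are closed under Boolean operations, products and projections. By induction on $\phi$, the stacks of any fixed standard height that satisfy $\phi$ form a rectangular set. By induction on $\psi$, so do the memories with any fixed domain $F\subseteq\bar x$ that satisfy $\psi$. Indeed, such a memory satisfies $\Sset(\psi',\xi,\nu)$ if and only if, for some $x\in F$ satisfying $\xi$, its value at $x$ satisfies $\nu$ and it agrees outside $x$ with a memory that satisfies $\psi'$ and has domain $F$ or $F\setminus\{x\}$.

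There are finitely many shapes, and the positions of each shape form an internal set. Hence $\cf{\phi,\psi}$ denotes a finite Boolean combination of these sets and of sets given by (2) for single cells. It is therefore internal.
\end{proof}

The converse is less direct, because in a $k$-frame a pair in $R_{\pi^*}$ need not be joined by a path. We replace paths by types of words, in the manner of B\"uchi \cite{buchi}.

\begin{definition}[Types of coloured words]
A \emph{$j$-coloured word} is a word $\kappa_0\alpha_1\kappa_1\ldots\alpha_T\kappa_T$, where the $\alpha_t$ are instructions occurring in $c(S)$ and $\kappa_t\in\{0,1\}^j$. \emph{Cutting} it at a position $t$ gives two coloured words that share $\kappa_t$. An \emph{extension} adds one bit to each colour. For $j$-coloured words $u,v$ we put:
\begin{itemize}
\item $u\equiv_0v$ if $u=v$, or if both contain at least two instructions and they have the same first colour and the same last colour;
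\item $u\equiv_{q+1}v$ if $u\equiv_qv$, every cut of either word is matched by a cut of the other with $\equiv_q$-equivalent parts, and every extension of either word is $\equiv_q$-equivalent to an extension of the other.
\end{itemize}
We write $[u]_q$ for the class of $u$.
\end{definition}

\begin{lemma}\label{lem:types}
For all $j$ and $q$, the relation $\equiv_q$ has finitely many classes of $j$-coloured words, and they are regular languages.
\end{lemma}

\begin{proof}
Use induction on $q$, for all $j$ at once. The case $q=0$ is clear. The class $[u]_{q+1}$ is determined by $[u]_q$, by the glued products of two $\equiv_q$-classes that contain $u$, and by the projections of $\equiv_q$-classes of $(j+1)$-coloured words that contain $u$. These are finitely many regular languages.
\end{proof}

\begin{proposition}[From frames to strategies]\label{prop:strategy}
If $\nvdash_k\{S\}Q$, then there is no $r$ such that Prover wins $G_k(S,Q)$ in $r$ rounds.
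\end{proposition}

\begin{proof}
Take a $k$-frame with configurations $d\,R_{c(S)}\,d'$ whose states $\cf{\ba}$ and $\cf{\bb}$ violate $Q$. Its numbers form a model $D$ of true arithmetic. Fix $r$. We first show that Refuter survives $r$ rounds if her numbers may come from $D$ and Prover's relations are definable in $D$ with parameters.

Given sets $Y_1,\ldots,Y_j$ defined at width $k$, read a colour $\kappa\in\{0,1\}^j$ as the test for the corresponding Boolean combination of the $Y_i$. A regular language $K$ over colours and instructions is then a PDL program. By Lemma~\ref{lem:pdl}, $R_K$ does not depend on the expression chosen for $K$, and it is monotone in $K$.

\emph{The opening.} Start with one set $Y_i$ for each shape, consisting of the configurations with a stack of that shape and a memory with domain $\bar x$. These sets are defined without binders. Let $K$ be the set of all colourings of traces. By (F2), $c(\kw{skip})$ acts as the test for $\neg[c(\kw{skip})]\bot$, so Lemma~\ref{lem:pdl} gives $d\,R_K\,d'$.

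Call a coloured trace \emph{correct} if each position is coloured with its shape. An incorrect one either starts with a test that $d$ fails, or contains a factor $\kappa\alpha\kappa'$ in which $\kappa$ is a shape that supplies the operands of $\alpha$ and $\kappa'$ is not the resulting shape. By (F2) such a factor denotes the empty relation, and hence so does the language of all words containing it. The correct traces are covered by finitely many $\equiv_r$-classes. Therefore $d\,R_{[u]_r}\,d'$ for some correct $u$. Refuter opens with the trace of $u$, which is an ordinary finite word, and with $\cf{\ba}$ and $\cf{\bb}$.

\emph{The invariant.} Refuter attaches a configuration $d_t$ to each read position $t$, starting with $d_0=d$ and $d_T=d'$, and answers with its state. She adds a set $Y_i$ and extends $u$ at each scan. When $q$ rounds remain, each factor $v$ of $u$ between successive read positions $t,t'$ satisfies
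\begin{equation}\tag{$*$}
d_t\,R_{[v]_q}\,d_{t'} .
\end{equation}
(If $T=0$, take $t=t'=0$.) All words in $[v]_q$ have the same first and last colours. So each $d_t$ passes the test $\kappa_t$, which gives it the right shape and excludes (C2). If $t'=t+1$, then $[v]_q=\{v\}$, and (F2) excludes (C1).

\emph{Reading.} Suppose $q+1$ rounds remain and the new position cuts $v$ into $v_1,v_2$. Every word in $[v]_{q+1}$ can be cut into a word in $[v_1]_q$ and a word in $[v_2]_q$. Repeating a test changes nothing, so $R_{[v]_{q+1}}$ is included in the composite of $R_{[v_1]_q}$ and $R_{[v_2]_q}$. Refuter attaches an intermediate configuration to the new position. The other factors keep $(*)$ by monotonicity.

\emph{Scanning.} The configurations with the scanned property form a set defined by a $k$-atom, which Refuter appends to the $Y_i$. Fix a factor $v$, and let $K^+$ be the set of all extensions of words in $[v]_{q+1}$. By Lemma~\ref{lem:pdl}, $R_{K^+}=R_{[v]_{q+1}}$. Hence $d_t\,R_C\,d_{t'}$ for one of the finitely many $\equiv_q$-classes $C$ that meet $K^+$. By the definition of $\equiv_{q+1}$, the word $v$ itself has an extension in $C$. Extensions chosen in this way for adjacent factors agree at the common position $t$, since $d_t$ passes only one colour test. Together they extend $u$, and Refuter answers with the positions whose new bit is $1$.

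\emph{Return to the standard numbers.} Suppose that Prover wins in $r$ rounds. If all of Refuter's numbers are at most $B$, he needs only finite relations. So, for the fixed trace of $u$, the following is a true sentence of first-order arithmetic: for every $B$ and every opening with this trace and numbers at most $B$, Prover wins the game bounded by $B$ in $r$ rounds, using coded finite relations.

We use the MacDowell--Specker theorem in its conservative form \cite[Section~8.2]{kaye}: every model $D$ of Peano arithmetic has a proper elementary end extension $D'$ such that every relation definable in $D'$ restricts to a relation definable in $D$, parameters being allowed in both. The sentence above holds in $D'$. Take $B\in D'\setminus D$ and let Prover play as it prescribes. Refuter restricts each of his relations to $D$ and answers as above. Her numbers lie in $D$, hence below $B$, and no conflict arises in $r$ rounds. This is a contradiction.
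\end{proof}

Propositions \ref{prop:frame} and \ref{prop:strategy} together give our main result.

\begin{theorem}[Characterization]\label{th:main}
Let $k\ge1$, let $S$ be a statement and let $Q$ be arithmetical. Then $\vdash_k\{S\}Q$ if and only if there is $r$ such that Prover wins $G_k(S,Q)$ in $r$ rounds.
\end{theorem}

\section{Loops that need the binder and a loop that does not}\label{sec:app}

We begin with counted loops. If the body does not mention the counter or its bound, a binder-free proof can keep track of the number of iterations only up to a threshold and a period.

\begin{theorem}[Pumping]\label{th:pump}
Let $S$ be $\ \vv i:=0;\ \kw{while}\ \inc\vv i\le\vv n\ \kw{do}\ B$, with variables $\vv i,\vv n,\bar y$, where $B$ mentions neither $\vv i$ nor $\vv n$. If $\vdash_1\{S\}Q$, then there is $M\ge1$ with the following property. Whenever $N,N'\ge M$ are congruent modulo $M$, and $N'$ successive executions of $B$ can take $\bar y$ from $\ba$ to $\bb$, we have $Q\bigl((0,N,\ba),(N+1,N,\bb)\bigr)$.
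\end{theorem}

\begin{proof}
Let Prover win in $r$ rounds. The \emph{owner} of a position is the body if the next instruction comes from $B$, and the counter otherwise. The stack is empty at every position where the owner changes. Colour each position with its shape and its owner. The coloured traces form a regular language $K$. For each $\equiv_{2r}$-class $C$, the numbers of occurrences of $c(\inc\vv i)$ in the words of $K\cap C$ form an ultimately periodic set, because $K\cap C$ is regular. So do the numbers of iterations. Let $M$ be a common threshold and period for these finitely many sets.

Suppose that $N,N',\ba,\bb$ violate the conclusion. Let $u'\in K$ be the coloured trace of a run with $\vv n=N'$ that takes $\bar y$ from $\ba$ to $\bb$. By the choice of $M$, some $u\in K$ with $N$ iterations satisfies $u\equiv_{2r}u'$. Along $u$, execute only the counter's instructions, starting from $\vv i=0$ and $\vv n=N$.

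Refuter opens with the trace of $u$ and the states $\cf{0,N,\ba}$ and $\cf{N+1,N,\bb}$. She matches the read positions $t$ of $u$, in order, with positions $t'$ of $u'$, starting with the endpoints. She keeps corresponding factors $\equiv_{2q}$-equivalent when $q$ rounds remain.

When $t$ is read, she obtains $t'$ from the cut condition. Her answer takes $\vv i$ and $\vv n$ from $u$ at $t$, and $\bar y$ from $u'$ at $t'$. It takes the stack from $u$ if the owner is the counter, and from $u'$ otherwise.

When a cell is scanned with $P$, she uses the extension condition twice. She marks the positions of $u$ where the cell is to be taken from $u$ and satisfies $P$, and extends $u'$ to match, factor by factor. She then marks the positions of $u'$ where the cell is to be taken from $u'$ and satisfies $P$, and extends $u$ to match. The pieces fit together because equivalent factors have the same end colours. She answers with the union of the two marked sets in $u$.

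Matched positions have the same colour, which excludes (C2). If $t-1$ and $t$ are both read, the factor between them equals its match. Its instruction is executed correctly on its owner's side and leaves the variables of the other side unchanged. This excludes (C1). So Refuter survives $r$ rounds, a contradiction.
\end{proof}

\begin{corollary}[The binder is needed]\label{cor:mult}
The assertion that
\[
\vv i:=0;\ \kw{while}\ \inc\vv i\le\vv n\ \kw{do}\ \vv y:=\vv y+\vv m
\]
increases $\vv y$ by $\vv n\cdot\vv m$ is provable at width $2$ but not at width $1$. In particular, it is not derivable in $\mathcal H(@)$ from the axioms of Section~\ref{sec:prel} and formulas valid in $\mathbb S$. The same holds with the constant $1$ in place of $\vv m$.
\end{corollary}

\begin{proof}
The conclusion of Theorem~\ref{th:pump} fails for $\vv m=1$, $N=M$ and $N'=2M$. For width $2$, use Lemma~\ref{lem:pdl} to rewrite the loop as $(c(b);\kw{true}?;c(B))^*;c(b);\kw{false}?$. Let $n_0,m_0,y_0$ name the initial values, and apply $(A\mathit{Ind})$ to the conjunction of $\cf{\mathit{nil},\top}$, $\vv n\mapsto n_0$, $\vv m\mapsto m_0$ and
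\[
\exists u\exists v\,\bigl(\vv i\mapsto u\wedge\vv y\mapsto v\wedge(u\le n_0\mbox{ and }v=y_0+um_0)\bigr).\qedhere
\]
\end{proof}

\paragraph{The summation loop.}
The example of \cite{lms} looks harder than the program above, since its invariant is quadratic. However, its body reads the counter, and Prover can exploit this. Write $\tau(p)=p(p+1)/2$, and call these numbers, for $p\ge0$, \emph{triangular}.

\begin{proposition}\label{prop:sum}
The assertion that
\[
\vv s:=0;\ \vv i:=0;\ \kw{while}\ \inc\vv i\le\vv n\ \kw{do}\ \vv s:=\vv s+\vv i ,
\]
started with $\vv n=N$, ends with $\vv s=\tau(N)$ is provable at width $1$.
\end{proposition}

\begin{proof}
We describe a bounded number of queries, assume that no conflict arises, and derive a contradiction. Number the positions where an evaluation of the guard begins as \emph{heads} $0,\ldots,J$. Write $i_j,s_j,n_j$ for the values at head $j$, once it is read. An iteration has fixed length, so Prover can \emph{check} it by reading all its positions. Checking the iteration that ends at head $j$ ensures that
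\[
i_j=i_{j-1}+1,\qquad s_j=s_{j-1}+i_j,\qquad n_j=n_{j-1}\ge i_j .
\]
Suppose that a property of one variable holds at a read head and fails at a later read head. One scan then exhibits an iteration between them across which it turns false, and Prover can check that iteration. In this way he can ensure, for any two chosen heads, that $\vv n$ is the same at both and that $\vv s$ has not decreased.

Prover reads the initial assignments, so $i_0=s_0=0$ and $n_0=N$. He scans ``$\vv s$ is triangular''. Let $j$ be largest such that the heads $0,\ldots,j$ all lie in the answer. We claim that he can ensure $s_j=\tau(i_j)$.

This is clear if $j=0$. Otherwise he checks the iteration ending at $j$, so $i_j\ge1$. Let $v$ be the power of two with $v\le i_j<2v$. Using the property $\vv i<v$, he finds and checks an iteration ending at a head $g\le j$ with $i_g=v$. Then $s_{g-1}=\tau(p)$ and $s_g=\tau(p')$ for some $p<p'$, and
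\[
2v=(p'-p)(p+p'+1).
\]
The two factors have opposite parity and the second exceeds $1$. Hence $p'-p=1$ and $s_g=\tau(v)$. If $g=j$, the claim follows. If $g<j$, Prover ensures $s_{j-1}\ge s_g$. Now $s_{j-1}=\tau(q)$ and $s_j=\tau(q')$ with $v\le q<q'$. Since $(q+1)+\cdots+q'=i_j<2v$, this sum has only one term. So $q'=i_j$, and the claim follows again.

If $j<J$, checking the next iteration gives $s_{j+1}=\tau(i_j+1)$, in conflict with the scan. So $j=J$. Prover ensures $n_J=N$ and reads the final guard. This yields $i_J\le N<i_J+1$. The final value of $\vv s$ is therefore $\tau(N)$, contrary to Refuter's opening.
\end{proof}

\paragraph{Loops with input.}
We now separate all widths. Refuter has to hide a change in a quantity that the program conserves, and the next lemma lets her postpone indefinitely the decision where it changes. We use Gallai's theorem \cite[Section~2.3]{grs}: for all positive integers $n,\rho,K$ there is $G$ such that every $K$-colouring of $[0,G]^n$ has a monochromatic subset of the form $w+g[-\rho,\rho]^n$, with $1\le g\le G$. All intervals here are intervals of integers.

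Fix $l\ge1$. A \emph{point} is a pair $p=(u,\delta)\in\mathbb Z^l\times\mathbb Z$, and $\delta$ is its \emph{level}. For $e\in\mathbb Z^l$ put $\pr_e(p)=u+\delta e$.

\begin{lemma}[Hiding a jump]\label{lem:hide}
Let $E\subseteq\mathbb Z^l$ be finite and nonempty. There are families $\mathcal Z_0,\mathcal Z_1,\ldots$ of finite sequences $Z=(Z_0,\ldots,Z_J)$ of finite nonempty sets of points such that, for every $q$:
\begin{itemize}
\item[1.] some $Z\in\mathcal Z_q$ has $Z_0=Z_1=\{(0,0)\}$ and $Z_J=\{(0,\Delta)\}$ with $\Delta>0$;
\item[2.] in each $Z\in\mathcal Z_q$, adjacent singletons have the same level;
\item[3.] for all $Z\in\mathcal Z_{q+1}$, $j_0\le J$, $e\in E$ and $\chi_0,\ldots,\chi_{J-1}:\mathbb Z^l\times\mathbb Z^l\to\{0,1\}$, there is $Z'\in\mathcal Z_q$ of the same length such that $Z'_j\subseteq Z_j$ for all $j$, $Z'_{j_0}$ is a singleton, and each $\chi_j(\pr_e(p),\pr_e(p'))$ is constant for $(p,p')\in Z'_j\times Z'_{j+1}$.
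\end{itemize}
\end{lemma}

\begin{proof}
Let $\eta=\max_{e\in E}\|e\|_\infty$ and $N_0=H_0=\Delta_0=1$. Given $N_q,H_q,\Delta_q$, take $G$ from Gallai's theorem for dimension $l(N_q+2)$, radius $\rho=(1+\eta)H_q$ and $2^{N_q+1}$ colours. Put
\begin{gather*}
N_{q+1}=(G\cdot G!+1)(N_q+2),\qquad \Delta_{q+1}=G!\,\Delta_q,\\
H_{q+1}=G+(1+\eta)\Delta_{q+1}+GH_q .
\end{gather*}
A \emph{$q$-gap} of $Z$ is an interval of $N_q$ indices with the following property, for some $g\ge1$, some $\delta$ and some vectors $b_j$. On the interval,
\[
Z_j=(b_j,\delta)+g[-H_q,H_q]^{l+1},
\]
and the sets just before and just after it are singletons, of levels $\delta$ and $\delta+g\Delta_q$. Let $\mathcal Z_q$ consist of the sequences that satisfy item 2 and in which every non-singleton lies in a $q$-gap. A sequence with a single gap gives item 1.

For item 3 we treat each $(q+1)$-gap separately and leave the singletons unchanged. The map $(u,\varepsilon)\mapsto(b_j+gu,\delta+g\varepsilon)$ sends $q$-gaps to $q$-gaps, and $\pr_e$ of the image of a point is a function of $j$ and of $\pr_e$ of the point. So we may assume that $b_j=0$, $\delta=0$ and $g=1$.

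Cut the gap into $G\cdot G!+1$ blocks of $N_q+2$ indices. For each block, colour the tuples $(w_j)_j\in[0,G]^{l(N_q+2)}$, indexed by the block, with the list of the values $\chi_j(w_j,w_{j+1})$. Choose a monochromatic set $(w_j)_j+g[-\rho,\rho]^{l(N_q+2)}$. At least $G\cdot G!$ blocks avoid $j_0$, so at least $G!$ of these have the same $g$. Select $G!/g$ of them.

Go through the blocks in order, keeping a current level $\delta$, initially $0$. In a block that is not selected, put $Z'_j=\{(0,\delta)\}$ throughout. In a selected block, put
\[
Z'_j=\begin{cases}
\{(w_j-\delta e,\delta)\}&\mbox{at the first index},\\
(w_j-\delta e,\delta)+g[-H_q,H_q]^{l+1}&\mbox{at the $N_q$ inner indices},\\
\{(w_j-\delta'e,\delta')\}&\mbox{at the last index},
\end{cases}
\]
where $\delta'=\delta+g\Delta_q$, and continue with current level $\delta'$.

The last current level is $G!\,\Delta_q=\Delta_{q+1}$, so $Z'\in\mathcal Z_q$. All coordinates have absolute value at most $H_{q+1}$, so $Z'_j\subseteq Z_j$. The set $Z'_{j_0}$ is a singleton. In a selected block we have $\pr_e(Z'_j)\subseteq w_j+g[-\rho,\rho]^l$, so $\chi_j$ is constant as required when $j$ and $j+1$ both lie in that block. For every other $j$, both $Z'_j$ and $Z'_{j+1}$ are singletons.
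\end{proof}

For a matrix $A\in\mathbb N^{m\times l}$, let $S_A$ be the loop
\[
\begin{array}{ll}
\kw{while}\ \kw{read}\le0\ \kw{do}&(\,z_1:=\kw{read};\ \ldots;\ z_l:=\kw{read};\\
&\ \ x_1:=x_1+(Az)_1;\ \ldots;\ x_m:=x_m+(Az)_m;\\
&\ \ z_1:=0;\ \ldots;\ z_l:=0\,),
\end{array}
\]
where $(Az)_i$ is written as a sum of variables, or as $0$. For a row $\lambda\in\mathbb Z^m$ with $\lambda A=0$, let $Q_\lambda$ say that $\lambda x$ has the same value at the end as at the start.

\begin{theorem}[Linear conservation laws]\label{th:linear}
We have $\vdash_k\{S_A\}Q_\lambda$ if and only if $\lambda$ is a rational linear combination of rows $\mu\in\mathbb Z^m$ that satisfy $\mu A=0$ and have at most $k$ nonzero entries.
\end{theorem}

\begin{proof}
For each such $\mu$, a $k$-atom says that $\mu x$ has its initial value. If $\lambda$ is a combination of finitely many such rows, rewrite the loop as in Corollary~\ref{cor:mult}. Then apply $(A\mathit{Ind})$ to the conjunction of their atoms with the binder-free formula saying that the stack is empty and all variables of $S_A$ are set.

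Otherwise there is $d\in\mathbb Q^m$ with $\lambda d\ne0$ and $\mu d=0$ for all such $\mu$. Let $I\subseteq\{1,\ldots,m\}$ with $|I|\le k$. Every row supported on $I$ that annihilates $A$ annihilates $d$, so
\[
d|_I=(Ae_I)|_I\quad\mbox{for some }e_I\in\mathbb Q^l .
\]
After scaling, $d$ and all the $e_I$ are integral. Let $E$ be the set of the $e_I$, and let $h\ge2$ be the number of instructions in one iteration, guard included. Given $r$, take $Z\in\mathcal Z_{rh}$ as in item 1 of Lemma~\ref{lem:hide}. We show that Refuter survives $r$ rounds.

For $p=(u,\delta)\in Z_j$ and $p'=(u',\delta')\in Z_{j+1}$ put
\[
X_j(p)=C\one+A(u+jC\one)+\delta d,\qquad z(p,p')=u'-u+C\one .
\]
Here $\one$ is a vector of ones, and $C$ is so large that all these finitely many vectors have nonnegative entries. If $\delta=\delta'$, then $X_j(p)+Az(p,p')=X_{j+1}(p')$. So a pair of equal level determines a correct execution of iteration $j$, from $x=X_j(p)$ to $x=X_{j+1}(p')$. In it the guard reads $0$, the inputs are $z(p,p')$, and the variables $z_i$ are $0$ at both ends.

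Refuter opens with the trace having $J$ iterations, numbered from $0$, and with the values $X_0(0,0)$ and $X_J(0,\Delta)$, the $z_i$ being $0$. The value of $\lambda x$ changes by $\Delta\lambda d\ne0$. For the final guard she always answers according to the execution from $X_J(0,\Delta)$ that reads $1$. Every other position lies in one iteration, at an offset between $0$ and $h-1$.

When a position in iteration $j$ is read, she applies item 3 twice to make $Z_j$ and $Z_{j+1}$ singletons. Their points have equal level by item 2, and she answers from the execution that they determine.

When cells are scanned, she treats the $h$ offsets in turn. At a fixed offset, each cell holds a function of the inputs and of at most one coordinate of the value of $x$ at the start of the iteration. So the scanned property depends only on $z(p,p')$ and $X_j(p)|_I$, for some $I$ with $|I|\le k$. Let $e=e_I$. For $p,p'$ of equal level,
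\[
X_j(p)|_I=\bigl(C\one+A(\pr_e(p)+jC\one)\bigr)\big|_I,\qquad z(p,p')=\pr_e(p')-\pr_e(p)+C\one .
\]
On such pairs the truth value of the property therefore equals $\chi_j(\pr_e(p),\pr_e(p'))$, for a suitable total function $\chi_j$. She applies item 3, and puts the position at this offset of iteration $j$ into her answer if the resulting constant is $1$.

Each round uses item 3 at most $h$ times. The sets $Z_j$ only shrink, so the states she reveals agree with all her scans, earlier or later. Two adjacent read positions belong to one correct execution of an iteration, counting its endpoint, or of the final guard. Thus no conflict arises, and Theorem~\ref{th:main} applies.
\end{proof}

\begin{corollary}[Strict hierarchy]
In the language with $\kw{read}$, for every $k\ge1$ there is an assertion about a single loop that is provable at width $k+1$ but not at width $k$.
\end{corollary}

\begin{proof}
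Let $A$ be the $k\times k$ identity matrix with a row of ones appended. Then $S_A$ pays its inputs into $k$ accounts and adds them to a running total. The rows annihilating $A$ are the multiples of $\lambda=(1,\ldots,1,-1)$, which has $k+1$ nonzero entries.
\end{proof}

\section{Conclusions and related work}\label{sec:final}

The remark of \cite{lms} that loops require the binder is correct, even when every arithmetical predicate and every true fact about the data is available. With an input expression, no bound on the width suffices. The need is not visible from the form of the usual invariant: in the supplemented system, addition by counting requires a binder in its induction formulas and summation does not.

The closest earlier results concern unrestricted first-order assertions. Nonstandard runs were used to describe provability in program logics by Andr\'eka, N\'emeti and Sain \cite{ans} and by Csirmaz \cite{csirmaz}, and Proposition~\ref{prop:frame} belongs to that tradition. Leivant compares Hoare logic with Segerberg's axioms \cite{leivant} and with a fragment of second-order logic \cite{leivant2}. Lower bounds for restricted invariants are also known. Shoham \cite{shoham} treats quantifier-free linear arithmetic, and Hoenicke, Majumdar and Podelski \cite{hmp} give a strict hierarchy by the number of threads that an invariant relates. These two works concern the existence of an inductive invariant of a given form. Our bounds cover arbitrary proofs, with nested modalities, parameters and all arithmetical predicates of the permitted arity.

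Viewing a proof as a strategy that convicts a liar is an idea of Pudl\'ak and Buss \cite{pb}, for propositional proofs. Gallai's theorem was used against observers who each miss one summand by Chandra, Furst and Lipton \cite{cfl}, in communication complexity. Lemma~\ref{lem:hide} iterates their idea along a run, so that it survives queries that reveal whole states.

Three problems remain. We do not know whether the hierarchy is strict above width $2$ without $\kw{read}$. We do not know whether (F4) can be dropped from the positive results, in particular from Proposition~\ref{prop:sum}. Finally, our countermodels use the freedom noted in Remark~\ref{rem:axioms}(i2). If the axioms also said that every step can be taken, then formulas $\neg[c(a_1\le a_2);\kw{true}?]\bot$ would express linear inequalities without binders, and Theorem~\ref{th:linear} would not carry over. A characterization for that stronger theory would need a different game.

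\end{document}
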